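# Lifting and new facets for the single row facility layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Amaral and Letchford found three classes of facets of the distance polytope of the single row facility layout problem, with $O(3^n)$ members in all for $n$ facilities. We extend their facet theorems in three directions. First, we determine exactly which valid inequalities for the cut cone induce facets when at least two facilities lie outside their support. This gives at least $(n-1)!/24$ explicit facets for every $n\ge7$ and all facility lengths. Second, we show that, for $n\ge4$, a rounded psd inequality can induce a facet only if it is generated by a vector in $\{0,\pm1,\pm2\}^n$, and we settle all but an exponentially small fraction of these vectors. Third, we strengthen the rounded psd inequalities, and give an exact facet condition for a subfamily whose negative entries equal $-1$ and belong to facilities of equal length. One of the resulting facets shows that the necessary condition of Amaral and Letchford for zero-lifting to preserve facets is not sufficient, which answers a question that they left open.

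**Keywords** Facility layout · Polyhedral combinatorics · Cut cone · Lifting

**Mathematics Subject Classification** 90C57

## 1 Introduction

In the single row facility layout problem (SRFLP), the facilities in $N=\{1,\dots,n\}$ have positive integer lengths $\ell_i$ and must be placed side by side on a line. An ordering of $N$ is called a *layout*, and the aim is to minimise a weighted sum of the distances $d_{ij}$ between centroids [10]. The case of unit lengths includes the minimum linear arrangement problem (MinLA). The *distance polytope* $P(n,\ell)$ is the convex hull of the vectors $d$ of all layouts.

Amaral and Letchford [3] showed that every $b\in\mathbb Z^n$, with $\sigma=\sum_i b_i$, yields a valid *rounded psd* inequality

$$\sum_{\{i,j\}\subset N}b_ib_jd_{ij}\le\frac12\sum_{i\in N}\left\lfloor\frac{\sigma^2-b_i^2}{2}\right\rfloor\ell_i. \tag{1}$$

They settled the facet question in two cases, both with $b\in\{0,\pm1\}^n$. These are the *pure hypermetric* inequalities ($\sigma=1$) and the *strengthened pure negative-type* (SPN) inequalities ($\sigma=0$). We prove the following.

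- Whether a zero-lifting by two or more facilities induces a facet depends on neither their number nor their lengths, and it is decided by an explicit linear system (Theorem 1).
- A valid inequality for the cut cone, with at least two facilities outside its support, induces a facet exactly when certain of its roots span its hyperplane (Theorem 2). All pure clique-web inequalities with at least two negative nodes pass this test.
- Let $n\ge4$. Apart from the pure hypermetric case, (1) can induce a facet only if $b\in\{0,\pm1,\pm2\}^n$ and $\sigma\in\{0,\pm2\}$ (Theorem 3). If such a $b$ has at least six odd entries, it gives a facet for every $\ell$ if and only if both $1$ and $-1$ occur at least twice (Theorem 4).
- A cubic correction to (1) gives facets with arbitrarily large positive entries. This needs at least five negative entries, all equal to $-1$ and on facilities of equal length, and a further condition when $\sigma>0$ (Theorem 5).
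- There is a facet for 19 unit-length facilities that meets the necessary condition of [3], but none of whose zero-liftings induces a facet (Theorem 6).

Sect. 2 recalls earlier work. Sect. 3 develops the tools, including the lifting theorem. Sect. 4 contains the results on facets, and Sect. 5 lists what remains open.

We write $v(S)=\sum_{i\in S}v_i$ and $L=\ell(N)$, and we let $[v]$ denote the vector $(v_iv_j)_{\{i,j\}\subset N}$. For $\gamma\in\mathbb R^{\binom n2}$ and disjoint sets $A,B$, we put $\gamma(A,B)=\sum_{i\in A,j\in B}\gamma_{ij}$. The cut vector $\delta(T)$ has a one for each pair with exactly one member in $T$, and the cut cone is generated by these vectors. A *prefix* of a layout is the set of its first $t$ facilities, for some $0\le t\le n$. Layouts occupy the interval $[-L/2,L/2]$, and $x_i$ is the centroid of facility $i$.

## 2 Literature review

The closest work is [3], from which we use the following facts.

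- **(F1)** The only implicit equation of $P(n,\ell)$ is $[\ell]^Td=(L^3-\sum_i\ell_i^3)/6$ [3, Theorem 1].
- **(F2)** The distance vector of a layout is a combination, with positive weights, of the cut vectors of its non-empty proper prefixes [3, proof of Proposition 2].
- **(F3)** A *zero-lifting* of a valid inequality $\alpha^Td\ge\beta$ is obtained by adding new facilities with zero coefficients. The inequality is *zero-liftable*, meaning that all its zero-liftings are valid, if and only if $\alpha^T\delta(T)\ge0$ for all $T$ [3, Lemma 3].
- **(F4)** A pure hypermetric inequality induces a facet if and only if $b$ has at least two zero entries [3, Theorem 4].

The other facets in [3] are induced by the SPN inequalities and the *clique* inequalities. The latter bound $\sum_{\{i,j\}\subset S}\ell_i\ell_jd_{ij}$ from below, and are tight when $S$ is consecutive. It is also shown there [3, Theorem 2] that, if a facet-inducing inequality and all its zero-liftings induce facets, then

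$$\min_{\emptyset\ne T\subsetneq N}\alpha^T\delta(T)=0. \tag{2}$$

The sufficiency of (2) was left open. So was the problem of strengthening to facets the *star* inequalities, which bound $\sum_{j\in S}\ell_jd_{rj}$ from below and originate in [8].

Some related polyhedra have also been studied.

- For unit lengths, Letchford et al. [7] consider the Minkowski sum of the distance polytope and the cut cone. They show that each facet of the cut cone gives a facet of this sum, which need not be a facet of the polytope. They also discuss *strengthened star* inequalities, taken from a preliminary version of [3].
- Caprara et al. [4] give facets of the dominant of the unit-length polytope.
- Sanjeevi and Kianfar [9] give facets for the betweenness formulation of Amaral [2].

For the cut cone, see Deza and Laurent [6]. The clique-web inequalities are due to them [5], and were proved valid by Alon [1].

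## 3 Distance polytopes: fundamentals

### 3.1 Invariants

A layout is *tight* for a valid inequality if it satisfies it at equality. We call $\gamma$ an *invariant* of the inequality if $\gamma^Td$ is constant over the tight layouts. The left-hand side and $[\ell]$ are always invariants. By (F1), for $n\ge3$, an inequality induces a facet exactly when its invariants form a space of dimension two.

The next lemma extends the exchange argument of [3] from pairs to longer segments.

**Lemma 1** *Let the sequence $W$ appear consecutively in two layouts, and let $y_i$ be the centroid of $i\in W$ measured from the midpoint of $W$. Suppose that the sets to the left of $W$ are $A$ and $A\cup B$, where $A\cap B=\emptyset$. If reversing $W$ leaves $\gamma^Td$ unchanged in both layouts, then $\sum_{i\in W}y_i\gamma(i,B)=0$. For $W=(i,j)$, this reads $\gamma(i,B)/\ell_i=\gamma(j,B)/\ell_j$.*

*Proof* If $A$ and $C$ are the sets to the left and right of $W$, reversal changes $\gamma^Td$ by

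$$2\sum_{i\in W}y_i\big(\gamma(i,C)-\gamma(i,A)\big). \tag{3}$$

Subtract the two instances of (3). For $W=(i,j)$, we have $y_i=-\ell_j/2$ and $y_j=\ell_i/2$. □

Note that, if $\gamma_{ik}/\ell_i=\gamma_{jk}/\ell_j$ for all distinct $i,j,k$ in some set, then $\gamma$ is a multiple of $[\ell]$ on the pairs of that set.

### 3.2 Three identities

Fix $b\in\mathbb R^n$ and a layout, and let $\sigma=b(N)$. The *state* of a prefix $T$ is $b(T)-b(N\setminus T)$, so the states run from $-\sigma$ to $\sigma$. Let $w_i$ be the sum of $b$ to the left of $i$ minus its sum to the right of $i$. The states just before and just after $i$ are then $w_i-b_i$ and $w_i+b_i$.

**Lemma 2** *Every layout satisfies*

$$4[b]^Td=\sum_{i}\ell_i(\sigma^2-b_i^2-w_i^2), \tag{4}$$

$$3\sum_i b_iw_i^2=\sigma^3-\sum_ib_i^3, \tag{5}$$

$$\sum_{j\ne i}\ell_jd_{ij}=x_i^2+(L^2-\ell_i^2)/4\qquad(i\in N). \tag{6}$$

*Proof* Let $p$ and $q$ be the sums of $b$ on the two sides of $i$. As in [3, Proposition 5], the coefficient of $\ell_i$ in $[b]^Td$ is $pq+b_i(p+q)/2$. Substituting $p+q=\sigma-b_i$ and $p-q=w_i$ gives (4). The terms $(w_i+b_i)^3-(w_i-b_i)^3=6b_iw_i^2+2b_i^3$ telescope to $2\sigma^3$, which gives (5). For (6), integrate $|t-x_i|$ over $[-L/2,L/2]$. Each $j\ne i$ contributes $\ell_jd_{ij}$, and $i$ contributes $\ell_i^2/4$. □

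### 3.3 Zero-lifting

Let $\alpha^Td\ge\beta$ be zero-liftable, with $\alpha\ne0$. A *break* of a layout is a prefix $T$ with $\alpha^T\delta(T)=0$. In particular, $\emptyset$ and $N$ are breaks.

Add a set $Z$ of new facilities. A layout of $N\cup Z$ induces a layout $\pi$ of $N$, and each $p\in Z$ sits after some prefix $T_p$ of $\pi$. The lifted left-hand side equals $\alpha^Td^\pi+\sum_p\ell_p\alpha^T\delta(T_p)$. Hence the layout is tight if and only if $\pi$ is tight and every $T_p$ is a break.

Consider the following conditions on $(\gamma,a)\in\mathbb R^{\binom n2}\times\mathbb R^n$. The vector $\gamma$ is an invariant of the original inequality and, for every tight layout of $N$ and each of its breaks $T$,

$$a(T)=0,\qquad \gamma^T\delta(T)=2\sum_{i\in T}a_ix_i. \tag{7}$$

**Theorem 1** *A zero-lifting with $|Z|\ge2$ induces a facet if and only if the multiples of $(\alpha,0)$ are the only solutions of these conditions. In particular, the answer depends neither on $|Z|$ nor on the new lengths.*

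*Proof* If there is no tight layout, both statements are false. So assume that there is one.

The new facilities can be permuted freely at the left end. By Lemma 1, every invariant $\hat\gamma$ of the lifted inequality is a multiple of $[\ell]$ on the pairs of $Z$. We therefore have a facet exactly when the invariants that vanish on those pairs form a one-dimensional space.

Let $\hat\gamma$ vanish on the pairs of $Z$. Write $\gamma$ for its restriction to $N$, and $\hat\gamma_{ip}=\ell_pa^p_i$ for $i\in N$ and $p\in Z$. Up to a constant, $\hat\gamma^Td$ equals

$$\gamma^Td^\pi+\sum_{p\in Z}\ell_p\Phi_p(T_p)+\sum_{p\text{ left of }q}\ell_p\ell_q\big(a^p(N\setminus T_q)+a^q(T_p)\big), \tag{8}$$

where $\Phi_p(T)=\gamma^T\delta(T)+\sum_ia_i^p\,|x_i-\ell(T)+L/2|$ and $x$ refers to $\pi$.

Suppose that $\hat\gamma$ is an invariant. Fix a tight $\pi$, a break $T$ and distinct $p,q\in Z$. Move $p$ from $\emptyset$ to $T$, once with $q$ at the extreme left and once with $q$ at the extreme right, keeping the rest of $Z$ to the left of $p$. The two changes in (8) differ by $2\ell_p\ell_qa^q(T)$, so $a^q(T)=0$.

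The last sum in (8) thus vanishes, and so each $\Phi_p$ is constant on the breaks of $\pi$. Since $a^p(T)=a^p(N)=0$, we have

$$\Phi_p(T)=\gamma^T\delta(T)+\sum_{i\in N}a_i^px_i-2\sum_{i\in T}a^p_ix_i .$$

Hence $\Phi_p(\emptyset)=-\Phi_p(N)$, and the constant is zero. This gives (7) for $(\gamma,a^p)$, and (8) then shows that $\gamma$ is an invariant.

Conversely, if every $(\gamma,a^p)$ satisfies the conditions, then both sums in (8) vanish on tight layouts, and $\hat\gamma$ is an invariant. The theorem follows. □

By (F4), the hypothesis $|Z|\ge2$ cannot be dropped.

## 4 Valid inequalities and facets

### 4.1 Inequalities from the cut cone

Let $\alpha\ne0$, and let $\alpha^Td\ge0$ be valid for the cut cone on $m\ge3$ points. A *root* is a set $T$ with $\alpha^T\delta(T)=0$. Call $T$ a *chain root* if it is a prefix of an ordering of the $m$ points all of whose prefixes are roots.

**Theorem 2** *For $n\ge m+2$ and any $\ell$, the inequality $\alpha^Td\ge0$ induces a facet of $P(n,\ell)$ if and only if the cut vectors of its chain roots span the hyperplane $\alpha^\perp\subset\mathbb R^{\binom m2}$.*

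*Proof* By (F2), a layout of the $m$ facilities is tight exactly when all its prefixes are roots. If there is no such layout, both statements are false. Otherwise, every prefix of a tight layout is a break, so (7) forces $a=0$. What remains of (7) says that $\gamma$ is orthogonal to the cut vectors of all chain roots. By (F2), such a $\gamma$ is an invariant. Now apply Theorem 1. □

Let $r\ge0$, $q\ge2$ and $p=q+2r+1$. Take disjoint sets $S$ and $T$ of sizes $p$ and $q$, and identify $S$ with $\mathbb Z_p$. Call a pair in $S$ *far* if its cyclic distance exceeds $r$. The *pure clique-web* inequality

$$\sum_{i\in S,j\in T}d_{ij}-\sum_{\{j,j'\}\subset T}d_{jj'}-\sum_{\{i,i'\}\text{ far}}d_{ii'}\ge0 \tag{9}$$

is valid for the cut cone [1]. For $r=0$, it is a pure hypermetric inequality. The roots used below are known [5, 6]; the point is that they lie on chains.

**Corollary 1** *The inequality (9) induces a facet of $P(n,\ell)$ for all $n\ge p+q+2$ and all $\ell$. Consequently, $P(n,\ell)$ has at least $(n-1)!/24$ facets when $n\ge7$.*

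*Proof* Let $U\subseteq S\cup T$ and $h=|U\cap S|-|U\cap T|$. The left-hand side of (9) at $\delta(U)$ is the number of non-far pairs of $S$ cut by $U$, minus $h(2r+1-h)$. A direct count shows that the following sets, and their complements, are roots:

1. the subsets of an arc of $r+1$ consecutive elements of $S$;
2. the sets $I\cup J$, where $I$ is an arc, $J\subseteq T$ and $|I|-|J|\in\{r,r+1\}$.

They are chain roots. Indeed, list an arc of size $r+1$ in any order, then alternately add an element of $T$ and extend the arc, and finish with the last $r$ elements of $S$.

Let $\gamma$ be orthogonal to their cut vectors, and let $i\in S$. Since $\{i\}$ is a chain root, $\gamma(i,U)=0$ whenever $i\notin U$ and both $U$ and $U\cup\{i\}$ are chain roots. The sets of the first kind give $\gamma_{i,i+k}=0$ for $1\le k\le r$. Taking $U=\{i+1,\dots,i+r+|J|\}\cup J$ then gives

$$\sum_{k=1}^{|J|}\gamma_{i,i+r+k}+\gamma(i,J)=0\qquad(J\subseteq T).$$

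So there is a $c_i$ such that $\gamma_{ij}=c_i$ for all $j\in T$, and $\gamma_{ii'}=-c_i$ for all $i'$ far from $i$. Both $i$ and $i+1$ are far from $i+r+2$, so all the $c_i$ are equal.

After subtracting a multiple of the left-hand side of (9), $\gamma$ is supported on the pairs of $T$. It vanishes on every cut of $T$, and so it is zero. Theorem 2 now applies.

For the count, take $q=2$ and let $p\in\{n-5,n-4\}$ be odd. The far pairs form a cycle through $S$, and this cycle can be chosen freely. We obtain $n!/\big(4p(n-2-p)!\big)\ge(n-1)!/24$ inequalities, no two of them proportional. They induce distinct facets, because they are homogeneous and the equation in (F1) is not. □

### 4.2 Rounded psd inequalities

From now on, $b$ is integral. Define $\epsilon_i\in\{0,1\}$ by $\epsilon_i\equiv\sigma-b_i\pmod2$, and note that $w_i\equiv\epsilon_i\pmod 2$. The right-hand side of (1) equals $\frac14\sum_i\ell_i(\sigma^2-b_i^2-\epsilon_i)$. By (4), the slack of (1) is therefore $\frac14\sum_i\ell_i(w_i^2-\epsilon_i)$, and a layout is tight exactly when $|w_i|\le1$ for all $i$. Since $b$ and $-b$ give the same inequality, we take $\sigma\ge0$ in this subsection.

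**Theorem 3** *Let $n\ge4$. If (1) induces a facet of $P(n,\ell)$, then either it is a pure hypermetric inequality, or $b\in\{0,\pm1,\pm2\}^n$ and $\sigma\in\{0,2\}$.*

*Proof* Fix a tight layout, and call the absolute value of a state its *level*. The level starts and ends at $\sigma$, and changes by $0$ or $\pm2$ at each facility.

Suppose that two different non-zero levels occur. Then, for some $m\ge2$, the level passes between $m-1$ and $m+1$ at least twice. So at least two facilities have $|b_k|=m$.

For an odd function $\phi:\mathbb Z\to\mathbb R$, define a vector $v$ by

$$v_k=\big(\phi(b_k+\epsilon_k)+\phi(b_k-\epsilon_k)\big)/2.$$

In every tight layout, we have $2v_k=\phi(w_k+b_k)-\phi(w_k-b_k)$. Telescoping shows that the states of $v$ are the images under $\phi$ of the states of $b$. The analogue of $|w_k|$ for $v$ is therefore $|\phi(b_k+\epsilon_k)-\phi(b_k-\epsilon_k)|/2$, whichever tight layout is used. By (4), $[v]$ is an invariant.

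These vectors $v$ form a linear space containing $b$. Its dimension is at least two, since $v$ determines $\phi$ on the levels that occur. Let $\mathcal V$ be a two-dimensional subspace containing $b$. The off-diagonal part of every symmetric matrix with column space in $\mathcal V$ is then an invariant. If $\mathcal V$ contains no coordinate vector, no such non-zero matrix is diagonal, and we have three independent invariants.

Suppose instead that $\mathcal V$ contains the coordinate vector $e_i$, and put $b'=b-b_ie_i$. For $v\in\mathcal V$, the value $|v_k|$ depends only on $|b_k|$. Hence $|b_i|\ne m$, and so $[b']\ne0$. The invariants $[b']$, $[b'+e_i]-[b']$ and $[\ell]$ are independent unless $b$ is proportional to $\ell$ on $N\setminus\{i\}$.

In that exceptional case, since $n\ge4$, two adjacent facilities have non-zero entries of the same sign. Tightness forces the state between them to be $0$. This is impossible, because $\phi(0)=0$ while every state of $e_i$ is $\pm1$. So we again have three independent invariants, contradicting the assumption that (1) induces a facet.

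Thus at most one non-zero level occurs. If level $0$ occurs, all states lie in $\{0,\pm2\}$, which gives the second alternative. Otherwise all states are $\pm\sigma$, and $b/\sigma$ defines a pure hypermetric inequality. If $\sigma\ge2$, then $b$ has no zero entry, since such a facility would have $|w_k|=\sigma$. In that case $b$ and $b/\sigma$ have the same tight layouts, and (F4) excludes a facet. Hence $\sigma=1$. □

The vectors that survive almost always give facets.

**Theorem 4** *Let $b\in\{0,\pm1,\pm2\}^n$ have at least six odd entries, and let $\sigma\in\{0,2\}$.*

(a) *If both $1$ and $-1$ occur at least twice in $b$, then (1) induces a facet of $P(n,\ell)$ for every $\ell$.*

(b) *Otherwise, (1) does not induce a facet when all lengths are equal.*

*Proof* (a) Let $U$ and $E$ be the sets of facilities with odd and even entries. Call a sequence of facilities, with a given initial state, a *walk* if all its states lie in $\{0,\pm2\}$ and its zero entries occur only at state $0$. A layout that is a walk from $-\sigma$ to $\sigma$ is tight.

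A *dipole* is a pair $D=\{i,j\}$ with $b_i=1$ and $b_j=-1$. A dipole can be inserted at any point of a walk, in the order $(i,j)$ if the state is at most $0$, and in the order $(j,i)$ if it is at least $0$.

*Claim.* If $u,u'\in\{0,\pm2\}$, the set $A$ meets $U$, and $2b(A)=u'-u$, then $A$ can be ordered as a walk from $u$ to $u'$.

To see this, set aside the zeros and as many pairs $(2,-2)$ as possible. By symmetry, we may assume that no $-2$ remains. At state $-2$ take a positive entry, and at state $2$ take a $-1$. The sum of the unused entries shows that this is possible. At state $0$ take a $-1$ if there is one. If there is none, the unused entries are positive with sum at most $1$, so a single $1$ is left. The resulting walk has an odd step, and so it visits both $0$ and a non-zero state. The facilities set aside can be inserted there. This proves the claim.

Now let $\gamma$ be an invariant.

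*Step 1: pairs in $U$.* Let $D=\{i,j\}$ and $D'$ be disjoint dipoles. By the claim, the other facilities form a walk from $-\sigma$ to $\sigma$, and this walk visits $0$. Insert $D$ there, and put $D'$ at either end. Lemma 1 gives $\gamma(i,D')/\ell_i=\gamma(j,D')/\ell_j$. As $U\setminus D'$ contains both signs, there is a number $c(D')$ such that

$$\gamma(k,D')=c(D')\,\ell_k\,\ell(D')\qquad(k\in U\setminus D').$$

Computing $\gamma(D,D')$ in two ways shows that $c(D)=c(D')$ for disjoint dipoles.

One sign, say $+$, occurs at least three times in $U$. So two dipoles with the same negative member are both disjoint from a third. Moreover, any two negative members of $U$ lie in disjoint dipoles. Thus $c$ is constant, and by subtracting $c[\ell]$ we may assume that $c=0$.

Then, for $k\in U$, the ratio $\gamma_{kk'}/(b_kb_{k'})$ is the same for all $k'\in U\setminus\{k\}$. By symmetry, it is constant. Subtracting a multiple of $[b]$, we may assume that $\gamma$ vanishes on the pairs of $U$.

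*Step 2: mixed pairs.* Let $e\in E$. In the same walk, insert $D$ immediately before $e$. The states before and after the segment $(D,e)$ are opposite. Reversing the segment therefore negates $w_k$ for its members and preserves tightness. Lemma 1, with $B=D'$, gives $\gamma(e,D')=0$ for every dipole $D'$. Hence $\gamma_{ek}=\theta_eb_k$ for all $k\in U$ and some number $\theta_e$.

Fix a dipole $D$ and put $U'=U\setminus D$. This set has even size at least four and contains both signs. For each $t\in\{0,\pm2,\pm4\}$, it can be split into two non-empty parts whose $b$-sums differ by $t$. Indeed, if $|t|<|U'|$, then at least four sign vectors $s$ satisfy $\sum_{k\in U'}s_kb_k=t$, and only two sign vectors are constant. If $|t|=|U'|$, take $s=\pm b$.

Call $|b(A)-b(E\setminus A)|$ the *imbalance* of $A\subseteq E$. Suppose that it is at most $6$. Split $U'$ suitably and apply the claim to each side. This gives a walk on $N\setminus D$, from $-\sigma$ to $\sigma$, with a prefix $T$ such that $T\cap E=A$. If the imbalance is at most $4$, we can arrange that $T$ has state $0$. In that case, inserting $D$ after $T$ in both orders and using (3) gives $\theta(A)=\theta(E\setminus A)$.

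Any subset of $E$ can be split greedily into two parts whose $b$-sums differ by at most $2$. Split $E\setminus\{e\}$ in this way, and put $e$ on either side. Both imbalances are at most $4$, so $\theta_e=0$.

*Step 3: pairs in $E$.* Now $\gamma$ is supported on the pairs of $E$. Inserting $D$ after $T$, instead of at the left end, changes $\gamma^Td$ by $\ell(D)\gamma(A,E\setminus A)$. So $\gamma(A,E\setminus A)=0$ whenever $A$ has imbalance at most $6$. Split $E\setminus\{e,e'\}$ greedily, and place $e$ and $e'$ in all four ways. The alternating sum of the four equations gives $\gamma_{ee'}=0$.

The invariants are thus spanned by $[b]$ and $[\ell]$, which are independent.

(b) We may take unit lengths. Choose $j\in U$ and $\eta\in\{\pm1\}$ such that $b_k=\eta$ for all $k\in U\setminus\{j\}$. Collecting the contribution of each facility gives

$$2\sum_{k\ne j}b_kd_{jk}=n\sigma-b_j+\sum_{k\text{ left of }j}w_k-\sum_{k\text{ right of }j}w_k .$$

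In a tight layout, $w_k=0$ for $k\in E$. So each $k\ne j$ satisfies

$$w_k=\eta b_kw_k=\eta\big((w_k+b_k)^2-(w_k-b_k)^2\big)/4.$$

The two sums telescope, and their difference is the constant $\eta(2-\sigma^2)/2$. We obtain a non-zero invariant supported on the pairs containing $j$.

Since $\sigma\in\{0,2\}$, some entry of $b$ equals $-2\eta$. So $[b]$ takes both signs on the pairs avoiding $j$, and it is independent of $[\ell]$ there. Hence there are three independent invariants. □

**Corollary 2** *For every $\ell$, the rounded psd inequalities induce $\Theta(5^n/\sqrt n)$ distinct facets of $P(n,\ell)$.*

*Proof* By the local limit theorem, $\Theta(5^n/\sqrt n)$ vectors in $\{0,\pm1,\pm2\}^n$ have $\sigma\in\{0,2\}$. Theorem 3 therefore gives the upper bound. All but $O(n4^n)$ of these vectors satisfy the hypotheses of Theorem 4(a).

If two of them, $b$ and $b'$, give the same facet, then $[b']=s[b]+t[\ell]$ with $s\ne0$. Take the $2\times2$ minor whose rows and columns are disjoint dipoles $D$ and $D'$ of $b$. This gives $0=st\,\ell(D)\ell(D')$. Hence $t=0$, and so $b'=\pm b$. □

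### 4.3 Shifted psd inequalities

The identity (5) allows us to strengthen (1). Define

$$\Delta(b)=\frac1{12}\Big(\sum_i(b_i^3+3\epsilon_ib_i)-\sigma^3\Big).$$

**Proposition 1** *Let $b\in\mathbb Z^n$ and $\lambda\in\mathbb R$ be such that $\ell'_i:=\ell_i+\lambda b_i\ge0$ for all $i$. Then the 'shifted psd' inequality*

$$[b]^Td\le\frac14\sum_i\ell_i(\sigma^2-b_i^2-\epsilon_i)-\lambda\Delta(b) \tag{10}$$

*is valid for $P(n,\ell)$. A layout is tight exactly when $|w_i|=\epsilon_i$ for all $i$ with $\ell'_i>0$.*

*Proof* By (4) and (5), the slack equals $\frac14\sum_i\ell_i'(w_i^2-\epsilon_i)$. □

If $\Delta(b)\ne0$, a small $\lambda$ of the same sign makes (10) strictly stronger than (1). For pure hypermetric and SPN inequalities, $\Delta(b)=0$.

We now consider vectors with $b_i\ge-1$ for all $i$, as in the 'linear' hypermetric facets of the cut cone [6]. Let $M=\{i:b_i=-1\}$, $K=N\setminus M$ and $R=\{i\in K:\epsilon_i=1\}$. Call the members of $M$ *fillers*, and call $i$ *large* if $b_i\ge\max\{\sigma-1,1\}$.

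**Theorem 5** *Suppose that $b_i\ge-1$ for all $i$, that $K\ne\emptyset$, and that there are at least five fillers, all of length $\lambda$. Suppose also that either $\sigma\le0$ or at least five facilities are large. Then (10) induces a facet of $P(n,\ell)$ if and only if $|R|\ge2$ or $|K|=1$.*

*Proof* We have $\ell'=0$ on $M$ and $\ell'>0$ on $K$.

*Step 1: the tight layouts.* A tight layout is specified by an order of $K$, values $w_i=\pm\epsilon_i$ for $i\in K$, and an arbitrary assignment of the fillers to the remaining positions. The numbers of fillers before the first member $i$ of $K$, between consecutive members $i,k$, and after the last member $k$ are, respectively,

$$\frac{b_i-w_i-\sigma}2,\qquad\frac{b_i+w_i+b_k-w_k}2,\qquad\frac{b_k+w_k-\sigma}2. \tag{11}$$

These are integers with sum $|M|$. The data come from a layout exactly when they are all non-negative.

If $\sigma\le0$, call every order of $K$ *admissible* and every member of $K$ a *pivot*. If $\sigma>0$, call an order admissible if its two ends are large, and call its other members pivots.

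Given an admissible order and a pivot $i$, set $w_k=\epsilon_k$ before $i$ and $w_k=-\epsilon_k$ after $i$. If $\sigma>0$, use the opposite signs at the two ends. For either value of $w_i$, every numerator in (11) is even and at least $-1$, so we obtain a tight layout. If $i\in R$, the two layouts differ by exchanging $i$ with an adjacent filler. We call this exchange a *flip* of $i$.

*Step 2: symmetric invariants.* Let $\gamma$ be unchanged by all permutations of $M$. Subtracting a multiple of $[\ell]$, we may assume that it vanishes on the pairs of $M$. By (6), we can write

$$\gamma^Td=\sum_{i\in K}\mu_ix_i^2+\sum_{\{i,k\}\subset K}g_{ik}d_{ik}+\text{constant},$$

where $\mu_i=\gamma_{ij}/\lambda$ for $j\in M$, and $g_{ik}=\gamma_{ik}-\mu_i\ell_k-\mu_k\ell_i$. The map $\gamma\mapsto(\mu,g)$ is a linear bijection.

Let $x'$ and $d'$ be the centroids and distances when $K$ is laid out alone, in the same order, with lengths $\ell'$. Put $s_{ik}=1$ if $k$ precedes $i$, and $s_{ik}=-1$ otherwise. Then

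$$x_i=x'_i-\lambda w_i/2,\qquad 2x_i'=\sum_{k\in K\setminus\{i\}}s_{ik}\ell'_k,\qquad d_{ik}=s_{ik}(x_i-x_k).$$

Substitute these, and apply (6) to $\ell'$. On tight layouts, $\gamma^Td$ then equals a constant plus

$$\sum_{\{i,k\}\subset K}G_{ik}d'_{ik}-\frac\lambda2\sum_{i\in R}w_i\sum_{k\in K\setminus\{i\}}s_{ik}(g_{ik}+\mu_i\ell'_k), \tag{12}$$

where $G_{ik}=g_{ik}+\mu_i\ell'_k+\mu_k\ell'_i$.

Suppose that $\gamma$ is an invariant. A flip of $i$ shows that the inner sum for $i$ in (12) vanishes. Comparing two admissible orders that differ by an exchange of adjacent pivots $i$ and $k$, we get

$$g_{ik}=-\mu_i\ell'_k\qquad(i\in R,\ k\in K\setminus\{i\}). \tag{13}$$

The first sum in (12) is then constant over the admissible orders. Lemma 1 gives $G=c[\ell']$ for some $c$. (If $\sigma>0$, any three members of $K$ leave two large facilities to serve as ends.) Conversely, by (F1), these conditions make (12) constant.

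Given $G=c[\ell']$, condition (13) reads $\mu_k=c\ell'_k$. So, for $|K|\ge2$, the solutions are parametrised by $c$ and by those $\mu_k$ for which $R\subseteq\{k\}$. They form a one-dimensional space if $|R|\ge2$, and a larger space otherwise. For $|K|=1$, there is the single parameter $\mu$.

This proves necessity. For sufficiency, it remains to show that every invariant is symmetric when $|R|\ge2$ or $|K|=1$.

*Step 3: reduction to a function on the line.* Let $\gamma$ be an invariant. Fix $j,j'\in M$, and put $a_k=\gamma_{jk}-\gamma_{j'k}$ for $k\ne j,j'$. We must show that $a=0$.

Exchanging $j$ and $j'$ shows that $\sum_{k\ne j,j'}a_k(d_{jk}-d_{j'k})=0$ in every tight layout. Place four fillers in the order $k,j,j',k'$, and exchange $k$ with $k'$. This gives $a_k=a_{k'}$. So $a$ takes a single value $a_0$ on $M\setminus\{j,j'\}$, and we set $a_j=a_{j'}=a_0$.

The function $H(t)=\sum_{k\in N}a_k|t-x_k|$ does not depend on how the fillers are assigned to their positions. Hence, in each tight layout, $H$ takes the same value at all filler centroids.

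*Step 4: the main case.* Consider a flip from $(i,f)$ to $(f,i)$, where $f$ is a filler. Let $A$ and $C$ be the sets to the left and right of the pair. Since $w_i=1$ before the flip, we have $b(A)=b(C)$. The value of $H$ changes by

- $\lambda a_i-\ell_ia_0$ at a filler in $A$;
- $\ell_ia_0-\lambda a_i$ at a filler in $C$;
- $\ell_i(a(C)-a(A))$ at $f$.

All the changes that occur must be equal.

Suppose that $|R|\ge2$, and that each $i\in R$ has a flip with fillers in both $A$ and $C$. Then $\lambda a_i=\ell_ia_0$. Consequently $a(A)=a(C)$ in every flip of $i$. Now move some $k\in K\setminus\{i\}$ from one side of $i$ to the other. Since $b(A)=b(C)$ before and after, a net number of $b_k$ fillers moves with it. Hence $a_k=-a_0b_k$.

A second member of $R$ gives the same equation for $k=i$. Thus $a_0(\ell_i+\lambda b_i)=0$. It follows that $a_0=0$, and so $a=0$.

*Step 5: the remaining cases.* In a flip of $i$, the number of fillers in $A$ is $b(A\cap K)+\nu$, where $\nu=(b_i-1-\sigma)/2$. The same formula holds for $C$. If $\sigma>0$, we make both numbers positive by putting two large facilities on each side, so Step 4 applies.

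Let $\sigma\le0$ and $|R|\ge2$. Then $\nu\ge0$. Step 4 applies unless, for some $i\in R$, we have $\nu=0$ and $K\setminus\{i\}$ has at most one positive entry. In that event, there is an $r\in K$ with $b_r=|M|-1\ge4$, and $(b_i,\sigma)$ is $(0,-1)$ or $(1,0)$. In the second case $R=\{i,r\}$, so $b_r$ is odd. In both cases, $b_r-\sigma\ge5$. The same bound holds if $K=\{r\}$, since then $b_r-\sigma=|M|$.

Use $r$ as the pivot, with $w_r=-\epsilon_r$. If $r$ is first in the order of $K$, then by (11) the layout begins with three fillers. The slopes of $H$ between them are $2a_0-a(N)$ and $4a_0-a(N)$, and both must vanish. So $a_0=a(N)=0$.

Next, let $k\in K\setminus\{r\}$, and begin the order with $k,r$. By (11), at least three fillers precede $r$, and at least one of them follows $k$. The slope of $H$ is $0$ to the left of $x_k$, and $2a_k$ between $x_k$ and $x_r$. Comparing the last two fillers before $r$ gives $a_k=0$. Finally, $a_r=0$ because $a(N)=0$. □

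### 4.4 Star inequalities

Theorem 5 solves the problem of strengthening the star inequalities when there are at least five leaves and they have equal length. The other lengths are arbitrary. For unit lengths, the left-hand side below is that of the strengthened star inequalities discussed in [7].

**Corollary 3** *Let $S$ consist of $s\ge5$ facilities of length $\lambda$, let $r\notin S$, and let $\epsilon=s\bmod2$. The inequality*

$$(s-1)\sum_{j\in S}d_{rj}-\sum_{\{j,k\}\subset S}d_{jk}\ge\left\lfloor\frac{(s-1)^2}4\right\rfloor\ell_r+\frac{(s-1)(s^2-2s+3\epsilon)}{12}\,\lambda$$

*is valid for $P(n,\ell)$. It induces a facet unless $s$ is even and $n=s+2$. Together with the clique inequality on $S\cup\{r\}$, it implies the star inequality for $r$ and $S$.*

*Proof* This is (10) with $b_r=s-1$, $b_j=-1$ on $S$, and $b_j=0$ elsewhere. The set $R$ consists of the facilities outside $S\cup\{r\}$, together with $r$ if $s$ is odd. Now apply Theorem 5.

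Adding $\lambda^{-2}$ times the clique inequality gives a lower bound on $\sum_{j\in S}d_{rj}$. This bound is best possible, because both inequalities are tight when $S\cup\{r\}$ is consecutive with $r$ in the middle. □

### 4.5 A facet that is lost under zero-lifting

We can now answer the question on condition (2).

**Theorem 6** *Let $n=19$, let all lengths be $1$, and let $b$ have five entries $3$, one entry $2$ and thirteen entries $-1$. The inequality*

$$\sum_{\{i,j\}\subset N}(2-9b_ib_j)\,d_{ij}\ge1830 \tag{14}$$

*induces a facet, is zero-liftable and satisfies (2). However, no zero-lifting of it by one or more facilities induces a facet, whatever their lengths.*

*Proof* Here $\sigma=4$ and $\Delta(b)=6$. With $\lambda=1$, the inequality (10) reads $[b]^Td\le50$. The five entries equal to $3$ are large and form $R$, so Theorem 5 shows that it induces a facet. By (F1), $\sum d_{ij}=1140$, and hence (14) induces the same facet.

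Let $\alpha$ be the coefficient vector of (14), and let $r$ be the facility with $b_r=2$. For $\emptyset\ne T\subsetneq N$, we have

$$\alpha^T\delta(T)=2|T|(19-|T|)-9b(T)(4-b(T))\ge36-36=0.$$

Equality holds only for $T=\{r\}$ and its complement. So (14) is zero-liftable by (F3), and (2) holds.

A tight layout has $w_r=0$, whereas placing $r$ at an end gives $|w_r|=2$. The only breaks of a tight layout are therefore $\emptyset$ and $N$. By Sect. 3.3, $N$ is consecutive in every tight layout of a zero-lifting. The left-hand side of the clique inequality on $N$ is then an invariant. It is independent of $\alpha$ and of the implicit equation of the larger polytope, so the zero-lifting does not induce a facet. □

## 5 Concluding remarks

Several questions remain. For a given $\ell$, Theorems 3 and 4 leave $O(n4^n)$ vectors $b$ undecided, each of which has few entries equal to $1$ or few equal to $-1$. Theorem 2 does not cover inequalities with fewer than two facilities outside their support. The strengthening of star inequalities to facets is still open for leaves of unequal length. Finally, we have not tested the new inequalities computationally, and separation routines for (9) and (10) would be the natural next step.
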